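# Subpolynomial bond dimension in Matrix Product Belief Propagation for weakly coupled reweighted dynamics on bounded-degree graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Matrix Product Belief Propagation treats reweighted stochastic dynamics on a graph at a cost $O(T|E|M^6)$ per iteration, but the bond dimension $M$ needed for a given accuracy is chosen empirically. We determine it for dynamics with weak additive interactions whose nodes, when isolated, forget their past exponentially fast. On graphs of bounded degree, $M=\exp[\log^{2/3+o(1)}(T/\varepsilon)]$ suffices to approximate every entry of every fixed-point message to relative error $\varepsilon$. The exponent $2/3$ is optimal in this class. A deterministic variant of the algorithm, in exact arithmetic, finds these messages in $|E|T(T/\varepsilon)^{o(1)}$ operations. On a tree of bounded degree with $N$ nodes it gives the partition function, and hence the probability of exponentially rare observations, in $(NT)^{1+o(1)}\varepsilon^{-o(1)}$ operations. At weak coupling, the class contains kinetic Ising models with real couplings and the SIS model with spontaneous infections, both under arbitrary reweighting. The proof rests on an exact rank bound for the perturbation series of the messages, which holds at every coupling strength.

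---

Belief Propagation (BP) on trajectories solves a reweighted Markov dynamics exactly on a tree. When variables can revisit their states, however, its messages have a number of entries exponential in the time horizon $T$. Crotti and Braunstein [1], building on [2], store each message as a product of $M\times M$ matrices. They show that, for a wide family of models, one iteration of this Matrix Product Belief Propagation (MPBP) costs $O(T|E|M^6)$.

This is not yet a bound on the cost of an accurate answer, for two reasons. First, $M$ is a free parameter. The experiments in [1] suggest that it grows at most polynomially with $T$, but the general bound proved there is exponential. Second, truncation errors are controlled one at a time and in Frobenius norm. That norm says little about the exponentially small entries of a message, and a reweighting elsewhere in the graph may select exactly those entries.

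We close both gaps in the weak-coupling regime. The required bond dimension turns out to be smaller than any power of $T/\varepsilon$.

The models are as follows. Let $G=(V,E)$ have $N\ge2$ nodes and degrees at most $\Delta$, with $\Delta\ge 2$. Each variable $x_i^t$, for $t=0,\dots,T$ and $T\ge1$, takes one of $q$ values, where $q$ is fixed. Overbars denote trajectories. We consider

$$
p(\bar{\boldsymbol x})=\frac1Z\prod_i\phi_i^0(x_i^0)\prod_{t=0}^{T-1}w_i^t(x_i^{t+1}|x_i^t;h_i^t)\,\phi_i^{t+1}(x_i^{t+1}),
\qquad h_i^t=\sum_{k\in\partial i}g_{ik}^t(x_k^t).
\tag{1}
$$

The $w$ are transition probabilities and the $g$ are real functions. The factors $\phi\ge0$ contain the initial law and the reweighting. We assume throughout that

$$
w_i^t(x'|x;h)=w_i^t(x'|x;0)\,\Gamma_i^t(x',x;h),
\tag{2}
$$

where $\Gamma_i^t$ is real analytic in $h$. Its Taylor series at zero is $\sum_{y\ge0}c_i^t(x',x,y)h^y/y!$, with $c_i^t(x',x,0)=1$.

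Setting $g=0$ isolates the nodes. We assume that the reweighted law $\nu_i$ of an isolated node has normalization $z_i>0$. It is a Markov chain, with marginals $\mu_i^t$ and transition matrices $P_i^t$. If $\mu_i^t(x)=0$, we set $P_i^t(x,\cdot)=\mu_i^{t+1}$.

The weak-coupling regime is defined by constants $K\ge2$, $0<\theta<1$ and $a>0$, and by three conditions on all nodes and epochs:

- **(H1)** $|c_i^t(x',x,y)|\le K^y\,y!$.
- **(H2)** $\max_x\sum_{x'}|(P_i^t\cdots P_i^{t'-1})(x,x')-\mu_i^{t'}(x')|\le K\theta^{t'-t}$ for $t<t'$.
- **(H3)** $\sum_{k\in\partial i}\big(\|g_{ik}^t\|_\infty+\|g_{ki}^t\|_\infty\big)\le a$.

Costs count exact operations on real numbers, with the coefficients $c$ available at unit cost.

### Related work

*Matrix product methods.* MPBP has been extended to steady states [3], and to continuous variables and real couplings [4]. These works keep the $M^6$ cost and choose $M$ numerically. Faster methods for compressing products of tensor trains [5, 6] lower the cost at a given $M$, but do not bound $M$. Markov closures of the cavity equations [7] need a number of states exponential in the memory they retain, so a memory of $\log(1/\varepsilon)$ epochs costs a power of $1/\varepsilon$. A polynomial bound on a temporal bond dimension is known for the spin-boson model, whose bath is Gaussian [8].

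*Series expansions.* Small-coupling expansions of the dynamic cavity equations have been used for epidemic inference [9]. Barvinok's method [10] approximates a zero-free partition function from $L=O(\log(NT/\varepsilon))$ Taylor coefficients. The general algorithms for these coefficients on bounded-degree graphs take $e^{O(L)}$ operations per site [11, 12]. For dynamics on trees we reduce this to $\exp(L^{2/3+o(1)})$. Subexponential counting of small patterns is known for planar graphs [13], but the space-time graph of a tree is generally not planar.

We borrow three further ideas. Cutting a polynomial where few of its terms act comes from work on area laws [14, 15]. Ref. [15] obtains subpolynomial bond dimension for thermal states of quantum chains. Assembling a long system from overlapping windows is the finite lattice method [16]. Convergence of the series follows from the criterion of Kotecký and Preiss [17].

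| Method | Operations | Guarantee on $Z$ |
|---|---|---|
| BP on full trajectories | $Ne^{O(T)}$ | exact |
| MPBP [1, 4] | $O(NTM^6)$ per iteration | none for $M$ polynomial in $T$ |
| Truncated series [10–12] | $NT(NT/\varepsilon)^{O(1)}$ | relative error $\varepsilon$ |
| This work | $NT(NT/\varepsilon)^{o(1)}$ | relative error $\varepsilon$ |

*Table I. Weakly coupled recurrent dynamics on a tree of bounded degree.*

### Matrix Product Belief Propagation

Write a BP message as $m_{i\to j}(\bar x_i,\bar x_j)=\nu_i(\bar x_i)\,u_{i\to j}(\bar x_i,\bar x_j)$, and call $u$ the *reduced message*. We introduce a parameter $s$ that multiplies both the interactions and the memory of each node. Define

$$
\Pi_i^t(x,x')=\mu_i^{t+1}(x'),\qquad D_i^t=P_i^t-\Pi_i^t,\qquad
\nu_i(\bar x;s)=\mu_i^0(x^0)\prod_t(\Pi_i^t+sD_i^t)(x^t,x^{t+1}).
$$

The deformed BP equation is

$$
u_{i\to j}(\bar x_i,\bar x_j)=\sum_{\bar{\boldsymbol x}_{\partial i\setminus j}}\ \prod_t\Gamma_i^t(x_i^{t+1},x_i^t;sh_i^t)\prod_{k\in\partial i\setminus j}\nu_k(\bar x_k;s)\,u_{k\to i}(\bar x_k,\bar x_i).
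\tag{3}
$$

We always start from $u=1$. At $s=1$, this is the BP equation of [1] up to normalization. The deformed partition function is

$$
Z(s)=\sum_{\bar{\boldsymbol x}}\prod_i\nu_i(\bar x_i;s)\prod_t\Gamma_i^t(x_i^{t+1},x_i^t;sh_i^t).
$$

It satisfies $Z(0)=1$ and $Z=Z(1)\prod_iz_i$.

Our algorithm runs the recursive node update of [1] on power series in $s$, modulo $s^{L+1}$. A series is stored as a matrix product with one extra site at the end, which carries the order $0,\dots,L$. The SVD sweeps discard only singular values that are exactly zero, so they introduce no error. The main point is that the bond dimension stays small nevertheless.

## Results

All bounds are expressed through

$$
\mathcal M(L)=\exp\!\big[(L\log L)^{2/3}(\log\Delta)^{1/3}\big],\qquad L\ge2.
$$

For bounded $\Delta$, and more generally when $\log\Delta=o(L/\log^2L)$, we have $\mathcal M(L)=e^{o(L)}$.

### Weak coupling

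**Theorem 1.** *For all $K$ and $\theta$ there is $a_0>0$ such that the following holds under (H1)–(H3) with $a\le a_0$. Let $0<\varepsilon<1/2$ and $\ell=2+\log(T/\varepsilon)$.*

*(a) On any graph, the parallel BP iteration at $s=1$ converges, after normalization, to a fixed point $m^*$. There are matrix products $\hat m_{i\to j}$ of bond dimension $\mathcal M(\ell)^{O(1)}$ such that*

$$
|\hat m_{i\to j}(\bar x_i,\bar x_j)-m^*_{i\to j}(\bar x_i,\bar x_j)|\le\varepsilon\, m^*_{i\to j}(\bar x_i,\bar x_j)\quad\text{for all }\bar x_i,\bar x_j.
\tag{4}
$$

*A deterministic algorithm computes all of them in $T|E|\,\mathcal M(\ell)^{O(1)}$ operations in total.*

*(b) On a tree, these messages give the probability of every pair of trajectories on an edge to relative error $O(\varepsilon)$. Moreover, $Z$ can be computed to relative error $\varepsilon$ in $NT\,\mathcal M(\ell+\log N)^{O(1)}$ operations.*

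*The implied constants depend only on $q$, $K$ and $\theta$.*

By (4), the approximate messages are nonnegative. The negative probabilities reported in [1] at small bond dimension therefore cannot occur.

The exponent $2/3$ cannot be lowered, even without reweighting and with the error measured only in Frobenius norm.

**Theorem 2.** *For all $K,\theta,a$ there is $c>0$ with the following property. For every sufficiently small $\varepsilon$ there is a free dynamics with time-dependent rules that satisfies (H1)–(H3), with $q=4$ and $T=O(\log^{2/3}(1/\varepsilon))$, on a tree with $\Delta=3$. For one of its exact messages $m$, every matrix product $\hat m$ with $\|\hat m-m\|_F\le\varepsilon\|m\|_F$ has bond dimension at least $\exp[c\log^{2/3}(1/\varepsilon)]$.*

### Arbitrary coupling

The algebraic statement behind Theorem 1 needs none of (H1)–(H3).

**Theorem 3.** *Consider any model (1)–(2) on any graph. After any number of iterations of (3), every reduced message, taken modulo $s^{L+1}$, is exactly a matrix product of bond dimension $\mathcal M(L)^{O(1)}$. One exact iteration costs $T|E|\,\mathcal M(L)^{O(1)}$ operations. On a tree, $Z(s)$ modulo $s^{L+1}$ can be computed in $NT\,\mathcal M(L)^{O(1)}$ operations. The implied constants depend only on $q$.*

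For the partition function, weak coupling is thus needed only to exclude complex zeros.

**Corollary 4.** *Let $G$ be a tree, and fix $\delta,C>0$. Suppose that $Z(s)$ is analytic in the $\delta$-neighborhood of $[0,1]$ in the complex plane and satisfies $0<|Z(s)|\le e^{CNT}$ there. Then $Z$ can be computed to relative error $\varepsilon$ in $NT\,\mathcal M(\ell+\log N)^{O(1)}$ operations, with constants depending on $q$, $\delta$ and $C$.*

### Epidemics

Suppose that every entry of $w_i^t(\cdot|\cdot;0)$ is at least $f>0$. Then (H2) holds for every reweighting, with $K=2$ and $\theta=1-f$. Indeed, row $x$ of $P_i^t$ is proportional to $w_i^t(x'|x;0)\psi(x')$, for some $\psi\ge0$ independent of $x$. Each row therefore dominates $f\psi/\sum\psi$, and Doeblin's argument applies.

Take the SIS model with recovery probability $\rho$ and spontaneous infection probability $\alpha$, both in $(0,1)$. Put $g_{ik}(x)=-\log(1-\lambda_{ki})\mathbb 1[x=I]$, so that $w(S|S;h)=(1-\alpha)e^{-h}$. Then $|c|\le1/\alpha$, and all isolated transitions are positive. Theorem 1 applies to arbitrary observations whenever $\sum_k(\lambda_{ik}+\lambda_{ki})$ is below a constant depending on $\alpha$ and $\rho$.

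In the SIRS model with spontaneous infections, and with all three isolated jump probabilities in $(0,1)$, the two-step transition matrix is positive. The same argument applied to pairs of steps gives (H2), provided the tests have bounded likelihood ratios.

### Kinetic Ising

For parallel Glauber dynamics put $g_{ik}(\sigma)=\beta J_{ik}\sigma$. The couplings may be real and asymmetric. With an external field $b_i$,

$$
\Gamma(\sigma',\sigma;h)=\frac{e^{\sigma'h}}{\cosh h+\tanh(\beta b_i)\sinh h}.
$$

This has modulus less than $5$ for complex $|h|\le1/2$, so (H1) holds with $K=10$. An isolated spin has no memory, so $D=0$ and (H2) is automatic.

Theorem 1 therefore holds for all external fields and all reweightings, as soon as $\beta\sum_k(|J_{ik}|+|J_{ki}|)$ is below an absolute constant. Here $s$ simply rescales the couplings. The zeros in Corollary 4 are the zeros of the reweighted partition function in the complex coupling plane.

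## Discussion

For weak coupling and bounded degree, the error attainable with bond dimension $M$ falls faster than every power of $M$. The SVD truncation of an exact message is within a factor $\sqrt T$ of optimal in Frobenius norm [18], so its error has the same property. By comparison, the error of a Monte Carlo average falls as the inverse square root of the work.

The exponent $2/3$ comes from two bottlenecks. A perturbative term of order $L$ cannot be large in every time layer, and it cannot be large at every depth of the tree. Theorem 2 shows that a small noisy memory saturates both constraints at once.

The results have several limits:

- The constant $a_0$ is small and has not been optimized.
- Condition (2) excludes epidemics without spontaneous infections.
- On graphs with loops we approximate the BP fixed point, which need not give the true marginals.
- The guarantees concern the power-series algorithm in exact arithmetic. We have not analyzed rounding errors, or the iteration of [1] with lossy truncation at every step.
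- The lower bound uses a purpose-built model. Homogeneous Ising or SIS dynamics may need smaller matrices.

## Materials and methods

The symbol $\equiv$ means equality modulo $s^{L+1}$. The *coefficients* of a series are those of order at most $L$. The smallest possible bond dimension at a cut is the rank of the corresponding unfolding, and SVD sweeps that discard only zero singular values attain it at all cuts simultaneously [18].

### Bond dimension

Consider a finite tree with root $o$. The root has at most $L\Delta$ children, and all other nodes have degree at most $\Delta$. The root carries *visible* variables $v^t=x_o^t$, each with at most $Q=q^2(L+1)$ values. The other nodes carry *hidden* variables with $q$ values. A *rooted network* is a series

$$
X(\bar v)=\sum_{\text{hidden }x}\ \prod_k\mu_k(x_k^0)\prod_{t=0}^{T-1}\mathcal T^t,
$$

whose *layers* have the form

$$
\mathcal T^t=\prod_k\Big[\sum_{n_k^t}f_k^t(x_k^{t+1},x_k^t,n_k^t;s)\prod_{l\in\partial k}\big(s\,g_{kl}^t(x_l^t)\big)^{n_{kl}^t}\Big].
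\tag{5}
$$

Here $n_k^t=(n_{kl}^t)_{l\in\partial k}$ is a vector of nonnegative integers, the $\mu_k$ are initial weights, and each $f_k^t$ is a power series in $s$. The only requirement is that $f_k^t(x',x,0;0)$ be independent of $x$ when $k\ne o$.

Unrolling (3) expresses a reduced message as a rooted network on the computation tree, with $v^t=(x_i^t,x_j^t)$. An internal hidden node has

$$
f_k^t=(\Pi_k^t+sD_k^t)(x,x')\,\frac{c_k^t(x',x,|n|)}{\prod_ln_l!},\qquad |n|=\sum_ln_l.
$$

At nodes where the initial condition $u=1$ is used, $\Gamma$ is replaced by $1$. At the root, the dependence on $x_j^t$ is absorbed into $f_o^t$.

**Lemma 5.** *Let $X$ be a rooted network and let $0\le t_0\le T$. Let $\mathcal S$ be the space of functions of $v^0,\dots,v^{t_0}$ spanned by the coefficients of $X$, over all values of the later visible variables. Then $\dim\mathcal S\le\mathcal M(L)^{O(1)}$.*

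Since the order is stored at the last site, $\dim\mathcal S$ is exactly the unfolding rank after epoch $t_0$.

*Proof.* Fix positive integers $W$ and $d$, and put $r=\lfloor L/W\rfloor$. If $t_0<W$, then $\dim\mathcal S\le Q^W$, which is within the bound (8) below. Assume $t_0\ge W$.

*Step 1: a layer of low order.* In a term of total order at most $L$, one of the layers $t_0-W,\dots,t_0-1$ contributes order at most $r$. Group the terms by the *last* such layer $\tau$. This puts no condition on the layers before $\tau$.

A bracket of (5), taken at order zero, depends on no hidden variable of epoch $t$. Taken at order $p\ge1$, it is a sum of terms that each depend on at most $p+1\le2p$ of them. Hence the part of $\mathcal T^\tau$ of order at most $r$ is a linear combination of indicators $\mathbb 1[x_Y^\tau=\xi]$, where $Y$ is a set of at most $2r$ hidden nodes. The multipliers in this combination involve only $s$, $v^\tau$ and the variables of epoch $\tau+1$.

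Summing over the hidden variables gives

$$
X\equiv\sum_{\tau,Y,\xi}X_{\tau,Y,\xi}(v^0,\dots,v^\tau)\,R_{\tau,Y,\xi}(v^\tau,\dots,v^T).
$$

Here $X_{\tau,Y,\xi}$ is the network stopped at epoch $\tau$, with the indicator inserted. Let $\mathcal S_\tau$ be the span of the coefficients of the series $X_{\tau,Y,\xi}$, over all $Y$ and $\xi$. Functions of $v^\tau,\dots,v^{t_0}$ form a space of dimension at most $Q^{W+1}$, so

$$
\dim\mathcal S\le W\,Q^{W+1}\max_\tau\dim\mathcal S_\tau.
\tag{6}
$$

*Step 2: a layer of order zero.* Suppose $\tau>L$. In a term of $X_{\tau,Y,\xi}$ of order at most $L$, one of the layers $\tau-L-1,\dots,\tau-1$ has order zero. Group the terms by the *first* such layer $\sigma$. This puts no condition on later layers.

At order zero, layer $\sigma$ does not depend on the hidden variables of epoch $\sigma$, and it factorizes over those of epoch $\sigma+1$. Therefore

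$$
X_{\tau,Y,\xi}\equiv\sum_\sigma B_{\sigma,\tau}(\bar v)\,X'_{\sigma,\tau,Y,\xi}(\bar v).
\tag{7}
$$

The series $B_{\sigma,\tau}$ does not depend on $Y$ or $\xi$. The series $X'$ is a network on epochs $\sigma+1,\dots,\tau$, with the same indicator and at most $L$ layers. If $\tau\le L$, then (7) holds trivially, with a single term $\sigma=-1$ and $B=1$.

*Step 3: a level of low order.* For $1\le e\le d$, let $E_e$ be the set of edges from depth $e-1$ to depth $e$ that lie on paths from the root to $Y$. Then $|E_e|\le2r$. The *load* of level $e$ is the sum of the integers $n_{kl}^t$ on these edges, in both directions and over all layers of $X'$.

Each unit of load carries a factor $s$. A term of order at most $L$ therefore has a level of load at most $L/d$. Group the terms by the *deepest* such level $e$, and by the values of the integers $n$ on $E_e$. The condition that all deeper levels have larger load concerns only the subtrees below $E_e$.

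Assign each factor $(s\,g_{kl}^t(x_l^t))^{n_{kl}^t}$ to node $l$. Once the integers on an edge are fixed, no factor involves summed variables from both sides of it. Each group is thus the product of a sum over the subtrees below $E_e$ and a sum $U$ over the rest of the tree. The first sum contains no visible variable, so it is a scalar series.

For given $\sigma$ and $\tau$, the series $U$ is determined by two pieces of data:

- A list of at most $2r$ nodes of depth at most $d$. Each is marked either with a pinned value or as the lower end of an edge of $E_e$.
- At most $4rL\le4L^2$ nonnegative integers, with sum at most $L/d$.

There are at most $2L\Delta^d$ hidden nodes of depth at most $d$. The space $\mathcal S_\tau$ lies in the span of the coefficients of the products $B_{\sigma,\tau}U$. Consequently

$$
\dim\mathcal S_\tau\le(L+1)^2\,\big(1+2(q+1)L\Delta^d\big)^{2r}\,(4L^2+1)^{L/d}.
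$$

Together with (6), this gives

$$
\log\dim\mathcal S=O\Big(W\log L+r(d\log\Delta+\log L)+\frac Ld\log L\Big).
\tag{8}
$$

Let $H=\log\mathcal M(L)$ and $x=L\log L/H$, so that $x^2\log\Delta=H$. Choose $W=\lceil H/\log L\rceil$ and $d=\lceil x\rceil$. The first and last terms of (8) are $O(H)$, and $r\le x$. If $x<1$, the middle term vanishes. Otherwise $rd\log\Delta\le2H$ and $r\log L=O(L^{1/3}\log^{4/3}L)=O(H)$. ∎

### A node update with linear cost in the degree

*Proof of Theorem 3.* The bound on the bond dimension is Lemma 5. For the cost we follow the recursion of [1], using Taylor orders as the intermediate variables.

For $A\subseteq\partial i$, let $h_A^t=\sum_{k\in A}g_{ik}^t(x_k^t)$ and define

$$
\tilde m_A(\bar y,\bar x_i)=\sum_{\bar{\boldsymbol x}_A}\ \prod_{t<T}\frac{(sh_A^t)^{y^t}}{y^t!}\prod_{k\in A}\nu_k(\bar x_k;s)\,u_{k\to i}(\bar x_k,\bar x_i).
$$

Only the values $0\le y^t\le L$ matter. The binomial theorem gives, for disjoint $A$ and $A'$,

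$$
\tilde m_{A\cup A'}(\bar y,\bar x_i)=\sum_{\bar y'+\bar y''=\bar y}\tilde m_A(\bar y',\bar x_i)\,\tilde m_{A'}(\bar y'',\bar x_i),
\tag{9}
$$

and also

$$
u_{i\to j}\equiv\sum_{\bar y}\tilde m_{\partial i\setminus j}(\bar y,\bar x_i)\prod_{t<T}\sum_{n\le L-y^t}c_i^t(x_i^{t+1},x_i^t,y^t+n)\frac{(s\,g_{ij}^t(x_j^t))^n}{n!}.
\tag{10}
$$

Each $\tilde m_A$ is itself a rooted network, with $v^t=(x_i^t,y^t)$ and root factor $\mathbb 1[|n|=y^t]/\prod_kn_k!$. Lemma 5 therefore bounds the ranks of all intermediate messages by some $M=\mathcal M(L)^{O(1)}$.

The merge (9) is formed from Kronecker products, with a convolution of orders at the last site. Its bond dimension is at most $M^2$. Forming $\tilde m_{\{k\}}$, or applying (10), multiplies the bond dimension by at most $q(L+1)$, since the bond must carry one state and the accumulated order.

After each operation, exact SVD sweeps restore a bond dimension of at most $M$, at cost $TL^{O(1)}M^6$. As in [1], prefix and suffix merges give all the outgoing messages of node $i$ with $O(|\partial i|)$ such operations. This proves the cost per iteration.

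On a tree, one pass from the leaves toward an edge $(i,j)$ gives the two exact unnormalized messages on that edge. Summing $\nu_i(\cdot;s)\,u_{i\to j}\,\nu_j(\cdot;s)\,u_{j\to i}$ over both trajectories gives $Z(s)$. ∎

### Convergence

Call a pair (node, epoch) a *site*. For a reduced message, the sites are those of its computation tree together with those of $j$. There are two visible sites at each epoch. The next lemma is proved in the Supplementary information.

**Lemma 6.** *There are $a_0>0$, $R>1$ and $\kappa>0$, depending only on $K$ and $\theta$, such that the following holds under (H1)–(H3) for $a\le a_0$ and $|s|\le R$. Let $u$ be a reduced message after finitely many iterations, or $Z(s)$. Then $u\ne0$ and $\log u=\sum_C\Phi(C)$, where the clusters $C$ have these properties.*

1. *A cluster uses some of the factors $\Gamma_k^t$. It occupies $|C|$ sites, including $(k,t)$ and $(k,t+1)$ for each factor used. Its nodes form a connected set, and its epochs form the interval spanned by those factors.*
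2. *$\Phi(C)$ is analytic in $s$. It depends on the visible variables only at the sites of $C$.*
3. *Replacing some factors $\Gamma$ by $1$ deletes the clusters that use them and leaves the others unchanged.*
4. *For every site $z$, $\ \sum_{C\ni z}|\Phi(C)|e^{\kappa|C|}\le\kappa$.*

*Proof of Theorem 1(a).* Fix a reference configuration of the visible variables. Let $u^\circ$ denote $u$ divided by its value at that configuration. Clusters that contain no visible site cancel from $\log u^\circ$.

Compare the iterate after $b$ steps with any later iterate. The earlier one is obtained by replacing all factors at depth at least $b$ by $1$. A cluster that uses such a factor and contains a visible site has at least $b$ sites. By Lemma 6, the two values of $\log u^\circ$ differ by at most

$$
4\kappa(T+1)e^{-\kappa b}.
\tag{11}
$$

The normalized iterates therefore converge. At $s=1$ the limit is positive, and it is a fixed point by continuity. We define $m^*_{i\to j}$ as $\nu_i$ times this limit.

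Now let $u$ be the iterate after $b$ steps. For an interval $I$ of epochs, let $u_I$ be obtained by keeping only the factors $\Gamma^t$ with $t,t+1\in I$. It is the reduced message of the model restricted to $I$, with initial laws $\mu_k^{\min I}$, so Theorem 3 applies to it.

Split the epochs into consecutive blocks $I_1,\dots,I_p$ of length $b$, the last possibly shorter. Consider

$$
u'=\prod_{n=1}^{p-1}u^\circ_{I_n\cup I_{n+1}}\ \prod_{n=2}^{p-1}\big(u^\circ_{I_n}\big)^{-1},
\tag{12}
$$

with $u'=u^\circ$ if $p=1$. A cluster that meets at most two blocks is counted exactly once in $\log u'$. Every other cluster is omitted, and has more than $b$ sites. Hence $|\log u'-\log u^\circ|$ is also bounded by (11).

Each factor $F$ in (12) involves at most $2b$ epochs, so $|\log F|\le8\kappa b$ for $|s|\le R$. By Cauchy's estimate, replacing $F(1)$ by its Taylor polynomial of degree $L$ causes a relative error of at most

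$$
e^{16\kappa b}R^{-L}/(R-1)
$$

in each entry. There are at most $2(T+1)$ factors. We can therefore choose $b=O(\ell)$, and then $L=O(\ell)$, so that the product of these Taylor polynomials at $s=1$, multiplied by $\nu_i$, satisfies (4). This product is $\hat m_{i\to j}$.

It remains to bound the bond dimension and the cost. Theorem 3 covers each $u_I^\circ$, because division by a scalar series does not increase the ranks. For the inverses, $u_I^\circ=1+O(s)$ implies

$$
(u_I^\circ)^{-1}\equiv\sum_{n=0}^L(1-u_I^\circ)^n.
$$

For $n\le L$, the entrywise power $u_I^n$ is a rooted network, obtained by gluing $n$ copies of the tree at the root. This is why Lemma 5 allows the root $L\Delta$ children. All these powers therefore have bond dimension $\mathcal M(L)^{O(1)}$, and they can be computed by repeated multiplication and exact compression. The inverse is a linear combination of $L+1$ of them.

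At most three factors of (12) cross any cut, and $\nu_i$ has bond dimension $q$. Thus $\hat m_{i\to j}$ has bond dimension $\mathcal M(L)^{O(1)}=\mathcal M(\ell)^{O(1)}$. The windows have total length at most $3(T+1)$ and each needs $b$ iterations, which gives the stated cost. ∎

### Observables

*Proof of Theorem 1(b).* On a tree, the law of $(\bar x_i,\bar x_j)$ is proportional to $m^*_{i\to j}m^*_{j\to i}$. By (4), normalizing $\hat m_{i\to j}\hat m_{j\to i}$ gives every entry of this law to relative error $O(\varepsilon)$. Marginals follow by the usual contractions, with the same relative error.

Lemma 6 gives $|\log Z(s)|\le\kappa N(T+1)$ for $|s|\le R$. The Taylor polynomial of $\log Z(s)$ of degree $L=O(\ell+\log N)$ is therefore within $\varepsilon/2$ of $\log Z(1)$ at $s=1$. Its coefficients follow from those of $Z(s)$, which Theorem 3 computes. ∎

*Proof of Corollary 4.* By [10, Lemma 2.2.3], there are $R>1$ and a polynomial $\varphi$, depending only on $\delta$, such that $\varphi(0)=0$, $\varphi(1)=1$, and $\varphi$ maps the disc of radius $R$ into the $\delta$-neighborhood of $[0,1]$.

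On this disc, $\log Z(\varphi(s))$ is analytic, vanishes at $0$, and has real part at most $CNT$. By the Borel–Carathéodory inequality, its $n$-th coefficient has modulus at most $2CNTR^{-n}$. Thus $L=O(\ell+\log N)$ terms suffice at $s=1$. They are determined by $Z(s)$ modulo $s^{L+1}$, which Theorem 3 computes. ∎

## Supplementary information

### I. Cluster expansion: proof of Lemma 6

We use the following form of the Kotecký–Preiss theorem [17]. Suppose each polymer $\gamma$ occupies a set of $|\gamma|$ sites and has a complex weight $\omega(\gamma)$. Suppose also that, for every site $z$,

$$
\sum_{\gamma\ni z}|\omega(\gamma)|e^{2\kappa|\gamma|}\le\kappa.
\tag{S1}
$$

Then the sum over families of disjoint polymers of the products of their weights is nonzero. Its logarithm is a convergent sum of terms $\Phi(C)$ over clusters of overlapping polymers. Each $\Phi(C)$ is an analytic function of the weights in $C$ alone, and $\sum_{C\ni z}|\Phi(C)|e^{\kappa|C|}\le\kappa$.

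Choose $R>1$ and $\kappa>0$ such that $\vartheta=R\theta e^{2\kappa}<1$.

*Interaction terms.* Expand $\Gamma_k^t(\cdot,\cdot;sh_k^t)$ in the quantities $g_{kl}^t$. Collect the monomials that involve exactly a given nonempty set $S\subseteq\partial k$ of neighbors. This gives $\Gamma_k^t=1+\sum_X\Gamma_X$, where the term $\Gamma_X$ depends on the sites

$$
X=\{(k,t),(k,t+1)\}\cup(S\times\{t\}).
$$

A monomial of degree $y$ has $|X|\le3y$. Let $\Lambda\ge1$, and suppose that $\varrho=KRa\Lambda^3\le1/2$. Then (H1) and (H3) give

$$
\sum_{X\ni z}\|\Gamma_X\|_\infty\Lambda^{|X|}\le2\sum_{y\ge1}\varrho^y+\sum_{y\ge1}y\varrho^y\le8\varrho.
\tag{S2}
$$

The first sum accounts for the two factors that belong to the node of $z$. The second accounts for the factors of its neighbors.

*Memory terms.* Choose one summand from each factor, and call the sites of the chosen $X$ *touched*. For each node, $\Pi^tD^{t+1}=D^t\Pi^{t+1}=0$ and $\mu^tD^t=0$, and the rows of $D^t$ sum to zero. The marginal of $\nu_k(\cdot;s)$ on the touched epochs $t_1<t_2<\cdots$ of a hidden node is therefore

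$$
\mu^{t_1}(x^{t_1})\prod_n\Big[\mu^{t_{n+1}}(x^{t_{n+1}})+s^{t_{n+1}-t_n}\big(D^{t_n}\cdots D^{t_{n+1}-1}\big)(x^{t_n},x^{t_{n+1}})\Big].
$$

Call a choice of the second summand a *link*. It has length $t_{n+1}-t_n$ and occupies all sites of that node from $t_n$ to $t_{n+1}$. The product of the matrices $D$ is precisely the matrix bounded in (H2).

*Polymers.* A polymer is a connected collection of terms and links, subject to two rules: it has at most one term from each factor, and each link joins consecutive touched sites of a hidden node. Complete choices of terms and links correspond bijectively to families of disjoint polymers. The sum over the hidden variables factorizes over these polymers. By (H2), their weights obey

$$
|\omega(\gamma)|\le\prod_{X}\|\Gamma_X\|_\infty\prod_{\text{links}}K(R\theta)^{\text{length}}.
$$

A polymer has at most $\sum|X|$ links, and $|\gamma|\le\sum|X|+\sum\text{length}$. For any $0<\zeta\le1$ it follows that

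$$
|\omega(\gamma)|e^{2\kappa|\gamma|}\le\prod_X\Big[\|\Gamma_X\|_\infty(e^{2\kappa}/\zeta)^{|X|}\Big]\prod_{\text{links}}\Big[\zeta K\vartheta^{\text{length}}\Big].
$$

Regard each term as a hyperedge on $X$, and each link as an edge on its two endpoints. Give each such object $F$ the weight $\beta_F$ shown in its bracket. Applying (S2) with $\Lambda=e^{1+2\kappa}/\zeta$ yields

$$
\sum_{F\ni z}\beta_Fe^{|F|}\le\delta:=8\varrho+\frac{2e^2\zeta K}{1-\vartheta}.
$$

Let $\Sigma_z$ be the total weight of the connected sets of hyperedges that cover $z$, with the empty set included. If $\delta\le1$, then $\Sigma_z\le e^\delta$. To see this, remove the hyperedges containing $z$ and attach each remaining component to one of their other sites. Induction on the number of hyperedges allowed gives

$$
\Sigma_z\le\prod_{F\ni z}\Big(1+\beta_F\prod_{z'\in F\setminus z}\Sigma_{z'}\Big)\le e^\delta.
$$

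A polymer can also contain $z$ in the interior of a link. At most $n$ links of length $n$ do so, and removing the link leaves at most two components. The left side of (S1) is therefore at most

$$
e^\delta-1+\frac{e^2\zeta K}{(1-\vartheta)^2}.
$$

Choosing first $\zeta$ and then $a_0$ small makes this at most $\kappa$. Properties 1–4 now follow from the cited theorem and the definition of the polymers. ∎

### II. A noisy memory: proof of Theorem 2

*The model.* Let $\eta=\min(a/6,\theta/2)$. Take a complete binary tree of depth $2n$ with root $i$, and attach $i$ to one more node $j$. Each node has an *address* bit $\alpha$ and a *data* bit $\beta$, both in $\{\pm1\}$ and initially $+1$.

At each step, all bits are redrawn using independent randomness. To *set* a bit to $f\in[-1,1]$ means to draw it with mean $\eta f$. To *hold* it means to set it to its previous value.

At each node and step, at most one bit is set from the neighbors and any other bit is held. A typical transition is

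$$
w(\alpha',\beta'|\alpha,\beta;h)=\tfrac14(1+\alpha'h)(1+\eta\beta'\beta),\qquad\|g\|_\infty\le\eta.
$$

Conditions (H1) and (H3) are immediate. Any two rows of an isolated transition matrix are within total variation distance $2\eta\le\theta$, which gives (H2).

*Addresses.* Group the steps into cycles of two. In the first step of a cycle, every node of the binary tree sets its address to that of its parent. Let $y_c$ be the address that the root reads from $j$ in cycle $c$. We regard the trajectory of $j$ as imposed.

After the first step of cycle $c>e$, an address at depth $e$ has mean $\eta^{2e+1}y_{c-e}$. Addresses with different values of $c-e$ use disjoint sets of random draws.

*Data.* Choose $n$ distinct nodes at depth $n$, and call their subtrees *banks* $p=1,\dots,n$. Level $k$ of a bank lies at depth $n+k$. Put $w_p=3np$ and $r_p=10n^2+3np$. Data bits are held, except in the second step of the following cycles.

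- *Writing.* For $k=1,\dots,n$, level $k$ of bank $p$ is updated in cycle $w_p+2k$. A left child sets its data to the parent's $\beta$. A right child sets it to the parent's $\alpha\beta$.
- *Reading.* For $k=n,\dots,1$, in cycle $r_p-k$, each node at level $k-1$ sets its data to $\frac12(\beta_{\rm left}+\alpha_{\rm right}\beta_{\rm right})$.
- *Output.* In cycles $r_p,\dots,r_p+n-1$, the data bit of the bank's root is passed up to $i$, one edge per cycle. Call the bit that arrives $o_p$.

A horizon $T=28n^2$ suffices.

Writing level $k$ of bank $p$ uses the input $y_{p,k}:=y_{w_p+k-n+1}$. Reading it uses $y'_{p,k}:=y_{r_p-2k-n}$. These $2n^2$ inputs are distinct, and all the writing inputs precede all the reading inputs.

Whenever an address bit multiplies a data bit, the two are therefore independent. The outputs $o_1,\dots,o_n$ are also independent. A leaf of a bank is specified by the set $S$ of levels at which the path to it turns right. Following the means down to each leaf and back gives

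$$
\mathbb E\,o_p=\sum_{S\subseteq\{1,\dots,n\}}\lambda_{p,S}\prod_{k\in S}y_{p,k}\,y'_{p,k},
\qquad \lambda_{p,S}\ge2^{-n}\eta^{\,T+2n(4n+1)}.
$$

The lower bound holds because the data passes through at most $T$ steps and $n$ averages, and is multiplied by at most $2n$ addresses.

*The rank.* Fix all the other variables of $j$, and define the $2^{n^2}\times2^{n^2}$ matrix

$$
\mathcal K(y,y')=\mathbb E\prod_po_p.
$$

It is diagonal in the basis of parity functions. Its eigenvalues are $2^{n^2}\prod_p\lambda_{p,S_p}$, and each is at least $2^{n^2}\eta^{Cn^3}$ for an absolute constant $C$.

The exact message $m=m_{i\to j}$ is the law of $\bar x_i$ when $\bar x_j$ is imposed. Hence $\|m\|_F\le2^{T+1}$ and $\mathcal K=\sum_{\bar x_i}m\prod_po_p$.

Suppose that $\hat m$ has bond dimension $M$ and that $\|\hat m-m\|_F\le\varepsilon\|m\|_F$. Define $\hat{\mathcal K}$ from $\hat m$ by the same formula. A cut between the writing and the reading inputs shows that $\operatorname{rank}\hat{\mathcal K}\le M$.

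By Cauchy–Schwarz, each entry of $\hat{\mathcal K}-\mathcal K$ has modulus at most $4^{T+1}\varepsilon$. Its operator norm is therefore at most $2^{n^2}4^{T+1}\varepsilon$. If $4^{T+1}\varepsilon<\eta^{Cn^3}$, then $\hat{\mathcal K}$ is invertible and $M\ge2^{n^2}$. This condition holds for $n=\lfloor c'\log^{1/3}(1/\varepsilon)\rfloor$, with $c'>0$ depending only on $\eta$, which proves the theorem. ∎
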